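# OPTIMAL ORDERS OF CONVERGENCE FOR THE VARIATIONAL APPROXIMATION OF CONVEX EFFECTIVE HAMILTONIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax method of Gomes and Oberman for the effective Hamiltonian is analyzed for continuous piecewise polynomials of any degree $k$. For convex coercive Hamiltonians, an order of convergence is obtained explicitly from the power type of convexity in $p$ and the Hölder regularity in $x$. For linear elements and uniformly convex Hamiltonians that are Lipschitz in $x$, the order improves from $1/2$ to $2/3$. For Tonelli Hamiltonians it is $2k/(k+1)$, although the solutions may be only Lipschitz. Without coercivity, a $\gamma$-Hölder solution and a structure condition give the order $\gamma k/(k+1)$. Examples on the uniform triangulation of the two dimensional torus show that none of these exponents can be increased.

**Key words.** Hamilton–Jacobi, effective Hamiltonian, minimax formula, error estimates, locking

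**AMS subject classifications.** 35F21, 37J51, 49L25, 65N15

## 1. Introduction.

Let $H(p,x)$ be a continuous Hamiltonian on $\mathbb R^n\times\mathbb T^n$, convex in $p$. For $P\in\mathbb R^n$, the cell problem asks for a periodic viscosity solution of

$$H(P+Du,x)=\bar H(P).\tag{HJ}$$

The constant $\bar H(P)$ is the *effective Hamiltonian*. It is given by the formula [CIPP98, GO04]

$$\bar H(P)=\inf_{\psi\in C^1(\mathbb T^n)}\ \max_x H(P+D\psi,x),\tag{1}$$

which we take as its definition. Gomes and Oberman [GO04] proposed to compute it by minimizing over a finite dimensional space. Let $T_h$ be a shape regular family of conforming triangulations of $\mathbb T^n$ with mesh size $h$. Let $\mathcal P_k(T_h)$ be the space of continuous piecewise polynomials of degree at most $k$, where $k\ge1$, and set

$$\bar H_{h,k}(P)=\inf_{\phi\in\mathcal P_k(T_h)}\operatorname*{esssup}_x H(P+D\phi,x).\tag{2}$$

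Their main result [GO04, Theorem 2.7] concerns $k=1$ and smooth $H$. It bounds the error by $O(h)$, $O(h^{1/2})$, or $o(1)$, according as (HJ) has a $C^2$, a Lipschitz, or a continuous solution. They observed linear convergence in practice, but expected slower convergence in some cases [GO04, section 3.3].

Bernard [Ber07] later proved that a Tonelli Hamiltonian (one that is $C^2$ and superlinear, with $D^2_{pp}H>0$) has a $C^{1,1}$ subsolution of (HJ). Its interpolant gives the error $O(h)$, so we regard this case as known. He also showed that a $C^2$ subsolution need not exist, so the usual interpolation estimates give nothing more for $k>1$. Error estimates for several discretizations of (HJ) were obtained in [CCDG08, ACCD08]. For discrete Lax–Oleinik schemes with time step $\tau$, the bound is $O(\tau+h/\tau)$ [BFZ16, CM26]. Efficient solvers are described in [CC16, GY20].

In this paper we determine the worst-case order of (2). Suppose that $H$ has regularity $\alpha\in(0,2]$ in $x$ and is convex of power type $q\in[2,\infty]$ in $p$. Here $q=2$ means locally uniform convexity, and $q=\infty$ means convexity alone; the precise conditions (R$_\alpha$) and (C$_q$) are in section 2.1. If (HJ) has a Lipschitz subsolution, Theorem 2.4 gives

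$$0\le\bar H_{h,k}-\bar H\le Ch^\beta,\qquad \beta=\frac{krs}{kr+s},\quad r=\frac q{q-1},\quad s=\min\{\alpha,r\},\tag{3}$$

where $r=1$ if $q=\infty$. Theorem 2.5 gives a rate in terms of the regularity of a subsolution. Under a structure condition (S), it covers subsolutions that are only Hölder continuous. Table 1 lists the main cases.

TABLE 1. *Orders of convergence. The first four rows assume a Lipschitz subsolution, which exists if $H$ is coercive.*

| Hypotheses | From [GO04, Ber07] | Here, $k=1$ | Here, any $k$ |
|---|---|---|---|
| Tonelli | $1$ | $1$ | $\frac{2k}{k+1}$ |
| (R$_1$), (C$_2$) | $1/2$ | $2/3$ | $\frac{2k}{2k+1}$ |
| (R$_2$), (C$_q$), $2<q<\infty$ | $1/2$ | $\frac{q}{2(q-1)}$ | $\frac{qk}{(q-1)(k+1)}$ |
| smooth and convex | $1/2$ | $1/2$ | $\frac{k}{k+1}$ |
| (S), $\gamma$-Hölder solution, $\gamma<1$ | none stated | $\gamma/2$ | $\frac{\gamma k}{k+1}$ |

In section 4 we prove that all these exponents are optimal on the uniform triangulation of $\mathbb T^2$ used in [GO04]. For $\alpha\le r$ we construct a Hamiltonian whose error is comparable to $h^\beta$ for every $k$ and all small $h$. In the remaining cases we construct examples with $C^\infty$ coefficients that match the upper bounds up to a factor $h^{o(1)}$. In particular, the exponent $1/2$ of [GO04] is attained by a $C^\infty$, superlinear, strictly (but not uniformly) convex Hamiltonian. We claim no lower bounds for meshes adapted to $H$.

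As in [GO04], the upper bounds come from regularizing a subsolution and then interpolating it. We also keep the gain in Jensen's inequality that convexity provides, a device used by Evans and Gomes [EG01] to study Mather measures. The additional point is that, for a suitable kernel, this gain controls the interpolation error pointwise. The lower bounds rest on the rigidity of piecewise polynomials that are nearly constant in a direction transverse to the mesh. In linear anisotropic problems this effect is known as locking [BS92].

**1.1. Applications.** In *classical mechanics* and *Aubry–Mather theory* the Hamiltonian is usually Tonelli. Quadratic elements then have order $4/3$, even when $H$ is evaluated only at the vertices of the mesh (section 3). Trigonometric polynomials have order $2$ (Corollary 2.7).

In *homogenization in rough media* one has $H=\frac12|p|^2+V(x)$ with $V\in C^{0,\alpha}$, $0<\alpha\le1$. Linear elements then have order $2\alpha/(2+\alpha)$.

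In *front propagation* one has $H=c(x)|p|$ with $c>0$. Squaring $H$ squares both (1) and (2), and $\bar H(P)\ge|P|\min c$. For $P\ne0$, therefore, (3) holds with $q=2$ and with $\alpha$ the regularity of $c$.

In *vakonomic mechanics* one has $H=\frac12\sum_i|f_i(x)\cdot p|^2+V(x)$ with smooth coefficients, and the solutions are typically Hölder continuous [GO04, Example 7]. If there is a solution with exponent $\gamma$, the estimate $o(1)$ for linear elements becomes $O(h^{\gamma/2})$.

## 2. Regularization and approximation of subsolutions.

**2.1. Regularization.** We fix $P$ and replace $H(p,x)$ by $H(P+p,x)$, so that $P$ disappears from the notation. Functions on $\mathbb T^n$ are identified with periodic functions on $\mathbb R^n$. We write $\mathrm{Lip}_\alpha$ for $C^{0,\alpha}$ if $0<\alpha\le1$, and for $C^{1,\alpha-1}$ if $1<\alpha\le2$. Constants may depend on $k$ but never on $h$.

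A *critical subsolution* is a continuous periodic viscosity subsolution of $H(Du,x)=\bar H$. Every solution of (HJ) is one. A Lipschitz critical subsolution satisfies $H(Du,x)\le\bar H$ almost everywhere. If $H$ is coercive, that is, $H\to\infty$ uniformly as $|p|\to\infty$, then (HJ) has a Lipschitz solution [LPV88].

The following conditions are required for each $R$, for all $|p|,|p'|\le R$ and all $x,x'$. The constants $K,\theta>0$ may depend on $R$.

**(R$_\alpha$)** If $0<\alpha\le1$, then $|H(p,x)-H(p,x')|\le K|x-x'|^\alpha$. If $1<\alpha\le2$, then $H$ is differentiable in $x$ and
$$|D_xH(p,x)-D_xH(p',x')|\le K\big(|p-p'|+|x-x'|^{\alpha-1}\big).$$

**(C$_q$)** If $2\le q<\infty$, then for every subgradient $\xi\in\partial_pH(p,x)$,
$$H(p',x)\ge H(p,x)+\xi\cdot(p'-p)+\theta|p'-p|^q.$$
If $q=\infty$, only convexity is required.

Tonelli Hamiltonians satisfy (R$_2$) and (C$_2$). The function $|p|^q$ satisfies (C$_q$), by Clarkson's inequality. The numbers $r$, $s$, and $\beta$ are always those in (3).

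We first recall why the method gives an upper bound for $\bar H$.

PROPOSITION 2.1 (from Gomes, Oberman [GO04]). *If $\phi$ is Lipschitz and periodic, then $\bar H\le\operatorname{esssup}_xH(D\phi,x)$.*

*Proof.* Let $\rho_\delta$ be a standard mollifier supported in the ball of radius $\delta$. Jensen's inequality and the uniform continuity of $H$ on compact sets give
$$\max_xH(D(\rho_\delta*\phi),x)\le\operatorname*{esssup}_xH(D\phi,x)+o(1)\qquad(\delta\to0).$$
Now use (1). □

The next lemma is a quantitative form of this argument. In its second assertion, the term $\lambda m$ leaves room for an interpolation error.

LEMMA 2.2. *Assume* (R$_\alpha$)*. Let $\mu$ be a probability measure on $\mathbb R^n$ with barycenter $x$ and $\int|y-x|^2d\mu\le A\delta^2$, where $0<\delta\le1$. Let $p(\cdot)$ be measurable, with $|p(y)|\le R$ and $H(p(y),y)\le c$ for $\mu$-almost every $y$. Set*
$$\bar p=\int p\,d\mu,\qquad m=\Big(\int|p-\bar p|^2d\mu\Big)^{1/2}.$$
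*Then*

1. *$H(\bar p,x)\le c+C(\delta^\alpha+\delta m)$;*
2. *if* (C$_q$) *holds, then $H(\bar p,x)+\lambda m\le c+C(\delta^s+\lambda^r)$ for every $\lambda\ge0$.*

*The constant $C$ depends only on $A$, $R$, $\alpha$, $q$, and the constants $K,\theta$ for this $R$.*

*Proof.* If $\alpha\le1$, then $H(p(y),x)\le c+K|y-x|^\alpha$. If $\alpha>1$, Taylor's formula in $x$ gives
$$H(p(y),x)\le c-D_xH(\bar p,x)\cdot(y-x)+K|p(y)-\bar p|\,|y-x|+K|y-x|^\alpha,$$
and the linear term has integral zero. In both cases Hölder's inequality yields

$$\int H(p(y),x)\,d\mu(y)\le c+C(\delta^\alpha+\delta m).\tag{4}$$

The first assertion follows from Jensen's inequality. For $q=\infty$ it implies the second, because $m\le2R$ and $r=1$.

For $q<\infty$, apply (C$_q$) to the pair $\bar p$, $p(y)$ and integrate. Since $q\ge2$, the left side of (4) is at least $H(\bar p,x)+\theta m^q$. Hence, by Young's inequality,
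$$H(\bar p,x)+\lambda m\le c+C\delta^\alpha+(C\delta+\lambda)m-\theta m^q\le c+C(\delta^\alpha+\delta^r+\lambda^r).\qquad\square$$

**2.2. Approximation.** Let $I_h$ be the Lagrange interpolation operator onto $\mathcal P_k(T_h)$. For smooth $\psi$ and each simplex $T\in T_h$ we have [Cia78, section 3.1]

$$\|D(I_h\psi-\psi)\|_{L^\infty(T)}\le Ch^k\|D^{k+1}\psi\|_{L^\infty(T)}.\tag{5}$$

We need a kernel that dominates its own derivatives, which no compactly supported kernel does. Take $\eta(z)=c_n\exp(-\sqrt{1+|z|^2})$, with integral one, and put $\eta_\delta(z)=\delta^{-n}\eta(z/\delta)$. All derivatives of $\sqrt{1+|z|^2}$ of positive order are bounded, so

$$|D^k\eta(z')|\le C\eta(z)\qquad\text{whenever }|z-z'|\le1.\tag{6}$$

LEMMA 2.3. *Let $u$ be Lipschitz and periodic, and let $h\le\delta\le1$. Set $\psi=\eta_\delta*u$, $\phi=I_h\psi$, and*
$$m(x)=\Big(\int|Du(y)-D\psi(x)|^2\,\eta_\delta(x-y)\,dy\Big)^{1/2}.$$
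*Then, at every $x$ in the interior of a simplex,*

$$H(D\phi(x),x)\le H(D\psi(x),x)+C(h/\delta)^k\,m(x).\tag{7}$$

*Proof.* Let $x'$ lie in the same simplex as $x$. Since $D^k\eta_\delta$ has integral zero,
$$D^{k+1}\psi(x')=\int D^k\eta_\delta(x'-y)\otimes\big(Du(y)-D\psi(x)\big)\,dy.$$
As $|x-x'|\le\delta$, (6) gives $|D^{k+1}\psi(x')|\le C\delta^{-k}m(x)$. By (5),
$$|D\phi(x)-D\psi(x)|\le C(h/\delta)^km(x).$$
In particular, both gradients are bounded by $C\|Du\|_\infty$. Being continuous and convex in $p$, the Hamiltonian is Lipschitz in $p$ on bounded sets, uniformly in $x$. This proves (7). □

THEOREM 2.4. *Assume* (R$_\alpha$) *and* (C$_q$)*, with $0<\alpha\le2$ and $2\le q\le\infty$. Suppose there is a Lipschitz critical subsolution, as is the case when $H$ is coercive. Then, for every $k\ge1$ and $h\le1$,*
$$\bar H\le\bar H_{h,k}\le\bar H+Ch^\beta,\qquad\beta=\frac{krs}{kr+s}.$$

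*Proof.* The first inequality is Proposition 2.1. Let $u$ be the subsolution, and let $\psi$, $\phi$, and $m$ be as in Lemma 2.3. For fixed $x$, apply Lemma 2.2 with
$$d\mu=\eta_\delta(x-y)\,dy,\qquad p(y)=Du(y),\qquad c=\bar H.$$
The barycenter of $\mu$ is $x$ because $\eta$ is even, and $\bar p=D\psi(x)$. Take for $\lambda$ the coefficient of $m(x)$ in (7). We obtain
$$H(D\phi(x),x)\le\bar H+C\big(\delta^s+(h/\delta)^{kr}\big)$$
almost everywhere. The choice $\delta=h^{kr/(kr+s)}$ lies in $[h,1]$ and makes both terms equal to $h^\beta$. □

We turn to subsolutions that are more regular, or less regular, than Lipschitz. In the second case we need some control of $H$ at large momenta.

**(S)** There is $K$ such that, if $H(p,x)\le\bar H$ and $d=|p'-p|+(1+|p|)|x'-x|\le1$, then $H(p',x')\le\bar H+Kd$.

This holds for $H=B(x)\cdot p+V(x)$ with Lipschitz coefficients. It also holds for the vakonomic Hamiltonians of section 1.1. Indeed, the quantities $f_i(x)\cdot(P+p)$ are bounded where $H\le\bar H$, and they change by at most $Cd$.

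THEOREM 2.5. *Suppose there is a critical subsolution $u\in\mathrm{Lip}_\gamma$, where $0<\gamma\le2$. Assume* (R$_\gamma$) *if $\gamma\ge1$, and* (S) *if $\gamma<1$. Then, for every $k\ge1$ and all small $h$,*
$$\bar H\le\bar H_{h,k}\le\bar H+Ch^{\gamma k/(k+1)}.$$

*Proof.* Set $\delta=h^{k/(k+1)}$, so that $(h/\delta)^k=\delta$.

1. Let $\gamma\ge1$. In Lemma 2.3 we now have $m(x)\le C\delta^{\gamma-1}$. By (7) and the first assertion of Lemma 2.2,
$$H(D\phi(x),x)\le\bar H+C\big(\delta^\gamma+\delta\,m(x)\big)\le\bar H+C\delta^\gamma.$$

2. Let $\gamma<1$, and let $A\ge1$ be a Hölder constant of $u$. Set $L=A\delta^{\gamma-1}$ and
$$v(y)=\max_{z\in\mathbb R^n}\,\big[u(z)-L|y-z|\big].$$
This function is periodic and $L$-Lipschitz. A maximizer $z$ satisfies $L|y-z|\le u(z)-u(y)\le A|y-z|^\gamma$, so $|y-z|\le\delta$. Moreover,
$$u(z+w)-u(z)\le v(y+w)-v(y)\qquad\text{for all }w.$$
Thus, if $v$ is differentiable at $y$, then $Dv(y)$ is a superdifferential of $u$ at $z$, and $H(Dv(y),z)\le\bar H$.

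Let $\psi=\rho_\delta*v$, with the compactly supported mollifier of Proposition 2.1, and let $\phi=I_h\psi$. Fix $x$ in the interior of a simplex and put $\zeta=D\phi(x)-D\psi(x)$. By (5), $|\zeta|\le C(h/\delta)^kL\le C\delta^\gamma$. If $|y-x|\le\delta$, then also $(1+|Dv(y)|)|x-z|\le4L\delta\le C\delta^\gamma$. For small $h$, condition (S) therefore gives
$$H(Dv(y)+\zeta,x)\le\bar H+C\delta^\gamma$$
for almost every such $y$. Since $D\phi(x)=\int(Dv(y)+\zeta)\rho_\delta(x-y)\,dy$, Jensen's inequality gives the same bound for $H(D\phi(x),x)$. □

We record two consequences of the proof of Theorem 2.4.

COROLLARY 2.6. *If $H$ is real analytic, convex, and coercive, then $\bar H_{h,1}-\bar H=O(h^\beta)$ for some $\beta>1/2$.*

*Proof.* Let $u$ be a Lipschitz solution and fix $R>\|Du\|_\infty$. The proof of Theorem 2.4 needs (C$_q$) only for this $R$. For $|p|\le R$, $x\in\mathbb T^n$, and $|\omega|=1$, set
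$$g(\tau)=H(p+\tau\omega,x)-H(p,x)-\tau D_pH(p,x)\cdot\omega.$$
This function is analytic, and it is nonnegative and nondecreasing for $\tau\ge0$. By coercivity it does not vanish identically. Compactness gives an integer $q\ge2$ such that $\sum_{i=2}^q|g^{(i)}(0)|$ has a positive lower bound independent of $(p,x,\omega)$.

By Taylor's formula and the equivalence of norms on polynomials of degree $q$,
$$g(\tau)=\max_{[0,\tau]}|g|\ge c\tau^q-C\tau^{q+1}\qquad(0\le\tau\le1).$$
Monotonicity then gives $g(\tau)\ge\theta\tau^q$ on $[0,2R]$, which is (C$_q$). As (R$_2$) holds, we obtain $\beta=q/(2q-2)$. □

Let $\bar H^N$ be the value of (1) when $\psi$ is restricted to trigonometric polynomials of degree at most $N$ in each variable.

COROLLARY 2.7. *Under the hypotheses of Theorem 2.4, $0\le\bar H^N-\bar H\le CN^{-s}$. For Tonelli Hamiltonians the error is $O(N^{-2})$.*

*Proof.* The Jackson kernel is an even, nonnegative trigonometric polynomial of degree at most $N$. On $[-\frac12,\frac12]$ it has integral one and second moment at most $CN^{-2}$ [DL93, Chapter 7]. Let $\psi$ be the periodic convolution of $u$ with the tensor product of $n$ such kernels. Apply Lemma 2.2 with $\delta=1/N$ and $\lambda=0$. □

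## 3. The fully discrete problem.

In a computation, the supremum in (2) is replaced by a finite maximum. A sampling error of size $O(h)$, as in [GO04, section 3.1], would destroy a superlinear rate. For $k\le2$ the rate is preserved by sampling at the vertices. Define
$$\hat H_{h,k}=\inf_{\phi\in\mathcal P_k(T_h)}\ \max_{T\in T_h}\ \max_{y\text{ vertex of }T}H\big(D(\phi|_T)(y),y\big).$$
This is a finite convex minimax problem with $n+1$ terms for each simplex.

PROPOSITION 3.1. *Let $H$ be coercive and satisfy* (R$_\alpha$) *and* (C$_q$)*. For $k\in\{1,2\}$ and $h\le1$,*
$$\hat H_{h,k}\le\bar H_{h,k}\le\hat H_{h,k}+Ch^s.$$
*In particular, $|\hat H_{h,k}-\bar H|\le Ch^\beta$.*

*Proof.* The first inequality holds because $H(D(\phi|_T),x)$ is continuous on each closed simplex.

For the second, take $\phi$ whose maximum over the vertices is $c\le\hat H_{h,k}+1$. Then $c\le\max_xH(0,x)+1$, so by coercivity the gradients at the vertices are bounded independently of $h$. For $x\in T$, let $\mu$ be the measure on the vertices of $T$ given by the barycentric coordinates of $x$. Since $D\phi$ is affine on $T$, its $\mu$-average is $D\phi(x)$. Lemma 2.2, with $\delta=h$ and $\lambda=0$, gives $H(D\phi(x),x)\le c+Ch^s$. Now take the infimum over $\phi$.

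The last assertion follows from Theorem 2.4, since $\beta<s$. □

## 4. Optimality.

In this section $n=2$ and $1/h$ is an integer. As in [GO04, section 3.1], $T_h$ consists of the triangles with vertices $h(i,j)$, $h(i\pm1,j)$, $h(i,j\pm1)$, with equal signs. Their diameter is $\sqrt2h$, which affects only the constants.

On $\mathbb T^2$ we use the coordinates
$$t=x_1,\qquad y=x_2-x_1.$$
Then $\phi_t=b\cdot D\phi$ with $b=(1,1)$, where $D$ still denotes the gradient in $x$. The coordinate $y$ is nonconstant on every edge of $T_h$. We write $\Delta_\delta\phi(t,y)=\phi(t,y+\delta)-\phi(t,y)$.

**4.1. Locking.** A smooth function with $\phi_t=0$ can depend on $y$ in any way. A function in $\mathcal P_k(T_h)$ with $\phi_t=0$ on a grid square must be a single polynomial in $y$ there. The next lemma quantifies this.

LEMMA 4.1. *There are constants $C$ and $\Lambda\ge k+2$, depending only on $k$, with the following property. Let $\phi\in\mathcal P_k(T_h)$, $\delta\ge h$, and $y_0\in\mathbb R$. Let $I$ be a bounded interval and $I^*$ its $\Lambda h$-neighborhood. Then*

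$$\int_I\int_{|y-y_0|\le\delta}|\Delta_\delta^{k+1}\phi|\,dy\,dt\le C\,\frac{\delta^{k+1}}{h^k}\int_{I^*}\int_{|y-y_0|\le\Lambda\delta}|\phi_t|\,dy\,dt.\tag{8}$$

*Proof.* Consider first the mesh of size one in the plane, and the square $Q=[0,k+2]^2$ in the coordinates $x$. The continuous piecewise polynomials of degree at most $k$ on $Q$ form a finite dimensional space. On it, consider the seminorms
$$\int_Q|\phi_t|\qquad\text{and}\qquad\sup\big\{|\Delta_\rho^{k+1}\phi(x)|:\ x\in[0,1]^2,\ 0\le\rho\le1\big\}.$$

If the first vanishes, then on each triangle $\phi$ is a polynomial in $y$ of degree at most $k$. The polynomials on two triangles with a common edge agree on an interval of values of $y$, so they coincide. Thus $\phi$ is one polynomial in $y$ on $Q$, and the second seminorm vanishes too. By finite dimensionality, the second seminorm is at most a constant times the first.

After a lattice translation and a scaling, this gives
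$$|\Delta_\rho^{k+1}\phi(x)|\le\frac Ch\int_{|x'-x|\le Ch}|\phi_t(x')|\,dx'$$
for $\phi\in\mathcal P_k(T_h)$, every $x$, and $0\le\rho\le h$. Hence the integral of $|\Delta_\rho^{k+1}\phi|$ over a set is at most $Ch$ times the integral of $|\phi_t|$ over its $Ch$-neighborhood.

Finally, let $M=\lceil\delta/h\rceil\le2\delta/h$ and $\rho=\delta/M$. If $\mathsf T$ is translation by $\rho$ in $y$, then $\Delta_\delta=(1+\mathsf T+\dots+\mathsf T^{M-1})\Delta_\rho$. So $\Delta_\delta^{k+1}\phi$ is a sum of $M^{k+1}$ translates of $\Delta_\rho^{k+1}\phi$, each by at most $(k+1)\delta$ in $y$. Adding their integrals gives (8). □

Our examples place one length scale in each of a sequence of disjoint strips. For $j\ge j_0$, with $j_0$ large, set
$$\delta_j=2^{-j},\qquad y_j=1/j,\qquad S_j=\{|y-y_j|<j^{-3}/2\}.$$
Fix $\chi\in C_c^\infty(-\frac12,\frac12)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac14,\frac14]$. Functions supported in $S_j$ are extended periodically in $y$. Constants below do not depend on $j$.

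We shall use the following fact, for $0<\alpha\le2$ and $f_j\in C^2$ supported in $S_j$:

$$|D^if_j|\le C\delta_j^{\alpha-i}\quad(i=0,1,2)\qquad\Longrightarrow\qquad\sum_jf_j\in\mathrm{Lip}_\alpha.\tag{9}$$

Indeed, treating distances below and above $\delta_j$ separately shows that the $f_j$ are uniformly bounded in $\mathrm{Lip}_\alpha$. Two points meet at most two strips, so the partial sums are uniformly bounded in $\mathrm{Lip}_\alpha$ as well. They converge uniformly, which proves (9).

**4.2. Rough potentials.** For $2\le q<\infty$ let $G_q(p)=|p|^q/q$. Let $G_\infty\ge0$ be smooth, convex, superlinear, and zero for $|p|\le1$.

THEOREM 4.2. *Let $2\le q\le\infty$ and $0<\alpha\le r$. There is $V\in\mathrm{Lip}_\alpha(\mathbb T^2)$ such that*
$$H(p,x)=b\cdot p+G_q(p)+V(x)$$
*has $\bar H=0$ and the following property. For each $k\ge1$ there are $c,C>0$ such that*
$$ch^\beta\le\bar H_{h,k}\le Ch^\beta\qquad\text{for all small }h.$$

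For $q=2$ this is, up to an additive constant, the mechanical Hamiltonian $\frac12|p|^2+V$ at $P=(1,1)$.

*Proof.* The upper bound is Theorem 2.4.

1. *Construction.* Let $0<\kappa\le1$, and set
$$\epsilon_j=\kappa\delta_j^\alpha,\qquad\nu_j=\lceil\delta_j^{\alpha/r-1}\rceil,\qquad u_j=\frac{\epsilon_j}{2\pi\nu_j}\sin(2\pi\nu_jt)\,\chi\Big(\frac{y-y_j}{\delta_j}\Big).$$
Since $\alpha\le r$, we have $\nu_j\le2\delta_j^{\alpha/r-1}\le2/\delta_j$. It follows that
$$|D^iu_j|\le C\kappa\,\delta_j^{1+\alpha/q-i}\quad(i\le3),\qquad|D^i\partial_tu_j|\le C\delta_j^{\alpha-i}\quad(i\le2).$$
For $q<\infty$ this gives $G_q(Du_j)\le C\kappa^{q-1}\epsilon_j$. For $q=\infty$ it gives $G_\infty(Du_j)=0$ if $\kappa$ is small. In either case we fix $\kappa$ so small that
$$0\le G_q(Du_j)\le\epsilon_j/4.$$

Define $V_j=-\partial_tu_j-G_q(Du_j)$ and $V=\sum_jV_j$. For $q<\infty$ we have $G_q\in C^2$ and $|D^iG_q(p)|\le C|p|^{q-i}$ for $i\le2$. The chain rule gives $|D^iV_j|\le C\delta_j^{\alpha-i}$ for $i\le2$, and this also holds for $q=\infty$. By (9), $V\in\mathrm{Lip}_\alpha$.

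The smooth function $u^J=\sum_{j\le J}u_j$ satisfies $H(Du^J,x)\le\sup_{j>J}\|V_j\|_\infty$, so $\bar H\le0$. On a circle $y=\text{const}$ outside the strips we have $V=0$. Any $\psi\in C^1(\mathbb T^2)$ has $\psi_t=0$ at some point of that circle, and $H(D\psi,x)\ge0$ there. Thus $\bar H=0$.

2. *Approximate subsolutions oscillate.* Fix $k$, and let $j$ be so large that the strip $|y-y_j|\le\Lambda\delta_j$ lies in $S_j$. Suppose that a periodic Lipschitz function $\phi$ satisfies

$$H(D\phi,x)\le E_j:=2^{-k-4}\epsilon_j\qquad\text{almost everywhere.}\tag{10}$$

Since $G_q\ge0$, almost everywhere in that strip we have
$$\partial_t(\phi-u_j)\le E_j+G_q(Du_j).$$
The right side is at most $E_j+\epsilon_j/4$, and it equals $E_j$ where $|y-y_j|\ge\delta_j/2$.

If a function $f$ on $\mathbb T$ has mean zero and $f\le c$, then $\int|f-c|=c$. Consequently $\int|f|\le2c$ and $|\int f\cos(2\pi\nu_jt)\,dt|\le c$. We apply both bounds to $f=\partial_t(\phi-u_j)$ with $y$ fixed. The first gives

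$$\int_0^1|\phi_t|\,dt\le2\epsilon_j\qquad\text{for almost every }|y-y_j|\le\Lambda\delta_j.\tag{11}$$

For the second, put
$$F(y)=\int_0^1\phi_t\cos(2\pi\nu_jt)\,dt=2\pi\nu_j\int_0^1\phi\,\sin(2\pi\nu_jt)\,dt.$$
The corresponding integral for $u_j$ is $\frac12\epsilon_j\chi((y-y_j)/\delta_j)$. So, for $|y-y_j|\le\delta_j/4$,
$$F(y)\ge\epsilon_j/4-E_j,\qquad|F(y+i\delta_j)|\le E_j\quad(1\le i\le k+1).$$
Hence $|\Delta_{\delta_j}^{k+1}F(y)|\ge\epsilon_j/4-2^{k+1}E_j=\epsilon_j/8$, and

$$\int_0^1|\Delta_{\delta_j}^{k+1}\phi|\,dt\ge\frac{\epsilon_j}{16\pi\nu_j}\qquad\text{for }|y-y_j|\le\delta_j/4.\tag{12}$$

3. *Choice of the scale.* Suppose in addition that $\phi\in\mathcal P_k(T_h)$ and $h\le\delta_j$. Insert (11) and (12) in (8), with $I=[0,1]$. This gives
$$h^k\le C\nu_j\delta_j^{k+1}\le C_1\delta_j^{k+\alpha/r}.$$

Given a small $h$, choose the least $j$ with $C_1\delta_j^{k+\alpha/r}<h^k$. Then $\delta_j$ is comparable to $h^{kr/(kr+\alpha)}$, so $j$ is large and $\delta_j\ge h$. For this $j$, no function in $\mathcal P_k(T_h)$ satisfies (10). Since $s=\alpha$, we conclude that $\bar H_{h,k}\ge E_j\ge ch^\beta$. □

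**4.3. Smooth coefficients.** A smooth potential cannot create such oscillations directly. Instead, we create them in a tube of width $j^{-4}$ and let a drift compress the tube to width $2^{-j}$. The compression requires only logarithmically large derivatives.

THEOREM 4.3. *Let $G$ and $\gamma$ be given by one of the following:*

(a) *$G=G_q$ with $2\le q<\infty$, and $\gamma=r$;*

(b) *$G(p)=\int_0^{|p|^2}e^{-1/\tau}d\tau$, and $\gamma=1$;*

(c) *$G=0$, and $\gamma\in(0,2]$ is arbitrary.*

*There are a $C^\infty$ vector field $B$ and a $C^\infty$ function $V$ on $\mathbb T^2$ such that*
$$H(p,x)=B(x)\cdot p+G(p)+V(x)$$
*has $\bar H=0$ and, for each $k\ge1$ and all small $h$,*
$$h^{\gamma k/(k+1)}\,e^{-4\sqrt{\log(1/h)}}\le\bar H_{h,k}\le Ch^{\gamma k/(k+1)}.$$
*In case* (c)*,* (HJ) *has a viscosity solution in $\mathrm{Lip}_\gamma$.*

Case (a) shows that the exponent in Theorem 2.4 is optimal when $\alpha\ge r$ and $q<\infty$. For $q=2$ it is a $C^\infty$ Tonelli Hamiltonian. Case (b) does the same for $q=\infty$, with a Hamiltonian that is $C^\infty$, superlinear, and strictly convex. In particular, Corollary 2.6 fails in the class $C^\infty$. Case (c) shows that the exponent in Theorem 2.5 is optimal.

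*Proof.* 1. *Construction.* Let $J_0=[-\frac18,\frac18]$ and $J_1=J_0+\frac12$. Choose $f,g\in C^\infty(\mathbb T;[0,1])$ with
$$f=0\text{ on }J_0,\qquad f=1\text{ on }J_1,\qquad g=1\text{ on }J_0\cup J_1,\qquad g=0\text{ on }\operatorname{supp}f'.$$
Set
$$\sigma_j=e^{-\sqrt j},\qquad a_j=\sigma_j^2\delta_j^\gamma,\qquad\ell_j(t)=\delta_j^{\,g(t)}\,(j^{-4})^{1-g(t)}.$$
Then $\delta_j\le\ell_j\le j^{-4}$, and $\ell_j'/\ell_j$ and each of its derivatives are $O(j)$. Define
$$Y_j=\frac{y-y_j}{\ell_j(t)},\qquad X_j=\partial_t+\frac{\ell_j'(t)}{\ell_j(t)}(y-y_j)\,\partial_y,\qquad u_j=a_jf(t)\chi(Y_j).$$
We have $X_jt=1$ and $X_jY_j=0$. Since $\ell_j=j^{-4}$ on the support of $f'$,

$$X_ju_j=a_jf'(t)\,\chi\big(j^4(y-y_j)\big).\tag{13}$$

Moreover $|D^iu_j|\le Ca_j\delta_j^{-i}$ for $i\le2$, so $u=\sum_ju_j$ belongs to $\mathrm{Lip}_\gamma$ by (9).

Let $\mu_j=\max G(Du_j)$. In case (a), $(r-1)q=r$, so $\mu_j\le C\sigma_j^{2q}\delta_j^r\le C\sigma_j^2a_j$. In case (b), $|Du_j|\le C\sigma_j^2$ and $G(p)\le e^{-1/|p|}$ for $|p|\le1$, so $\mu_j\le\exp(-e^{2\sqrt j}/C)$ for large $j$. In case (c), $\mu_j=0$. In all cases,

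$$\mu_j=o(\sigma_ja_j).\tag{14}$$

Put $\chi_j(y)=\chi(j^3(y-y_j))$, which equals one on the support of $u_j$. Define $B$ and $V$ by
$$B\cdot D=\sum_j\sigma_j\chi_jX_j,\qquad V=\sum_jV_j,\qquad V_j=-\sigma_jX_ju_j-\mu_j\chi_j.$$
By (13) and (14), the $j$th term of either series has $C^i$ norm at most $C_i\sigma_jj^{4i+1}$. This is summable for every $i$, so $B$ and $V$ are $C^\infty$.

In $S_j$ we have $H(Du_j,x)=G(Du_j)-\mu_j\chi_j\le0$, with equality in case (c). The partial sums $u^J$ thus satisfy $H(Du^J,x)\le\sup_{j>J}\|V_j\|_\infty$, which gives $\bar H\le0$. Outside the strips $H=G\ge0$, so $\bar H=0$.

In case (c), $H(Du^J,x)\to0$ and $u^J\to u$ uniformly. By stability, $u$ is a viscosity solution of (HJ), and Theorem 2.5 gives the upper bound. In cases (a) and (b) the upper bound follows from Theorem 2.4 with $\alpha=2$.

2. *Approximate subsolutions oscillate.* Fix $k$, and suppose that a periodic Lipschitz function $\phi$ satisfies

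$$H(D\phi,x)\le E_j:=2^{-k-3}\sigma_ja_j\qquad\text{almost everywhere.}\tag{15}$$

Let $j$ be so large that $\mu_j\le E_j$ and $j\ge4\Lambda$. Then $\chi_j=1$ in the tube $|Y_j|\le\Lambda$. Since $G\ge0$, the function $w=\phi-u_j$ satisfies
$$X_jw\le(E_j+\mu_j)/\sigma_j\le2^{-k-2}a_j$$
almost everywhere in this tube. In the coordinates $(t,Y_j)$, the field $X_j$ is differentiation in $t$, and $w$ has period one in $t$. Along almost every closed curve $Y_j=\text{const}$ in the tube, therefore,

$$\operatorname{osc}w\le2^{-k-2}a_j,\qquad\int_0^1|X_jw|\,dt\le a_j.\tag{16}$$

By continuity, the first bound holds along every such curve.

For $t\in J_0\cup J_1$ we have $\ell_j=\delta_j$, $X_j=\partial_t$, and $\partial_tu_j=0$. The second bound in (16) gives

$$\int_{J_0\cup J_1}|\phi_t|\,dt\le a_j\qquad\text{for almost every }|y-y_j|\le\Lambda\delta_j.\tag{17}$$

Now let $t\in J_0$ and $|y-y_j|\le\delta_j/4$. For $0\le i\le k+1$, the points $(t,y+i\delta_j)$ and $(t+\frac12,y+i\delta_j)$ lie on the same curve in the tube. The first bound in (16) gives
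$$\big|\Delta_{\delta_j}^{k+1}w(t+\tfrac12,y)-\Delta_{\delta_j}^{k+1}w(t,y)\big|\le2^{k+1}\cdot2^{-k-2}a_j=a_j/2.$$
On the other hand, $\Delta_{\delta_j}^{k+1}u_j(t,y)=0$ and $|\Delta_{\delta_j}^{k+1}u_j(t+\frac12,y)|=a_j$. Hence

$$\big|\Delta_{\delta_j}^{k+1}\phi(t,y)\big|+\big|\Delta_{\delta_j}^{k+1}\phi(t+\tfrac12,y)\big|\ge a_j/2.\tag{18}$$

3. *Choice of the scale.* Suppose in addition that $\phi\in\mathcal P_k(T_h)$, $h\le\delta_j$, and $\Lambda h\le\frac1{16}$. Apply (8) to $I=[-\frac1{16},\frac1{16}]$ and to $I+\frac12$, and add the results. By (17) and (18),
$$h^k\le C_2\delta_j^{k+1}.$$

Given a small $h$, choose the least $j$ with $C_2\delta_j^{k+1}<h^k$. Then $\delta_j$ is comparable to $h^{k/(k+1)}$, so $j$ is large and $\delta_j\ge h$. No function in $\mathcal P_k(T_h)$ satisfies (15), and thus
$$\bar H_{h,k}\ge E_j\ge c\,h^{\gamma k/(k+1)}e^{-3\sqrt j}.$$
Since $j\le\log(1/h)/\log2$ and $3/\sqrt{\log2}<4$, the lower bound follows. □

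Because $\beta<s$, Proposition 3.1 transfers these lower bounds, up to a constant factor, to the fully discrete problem for $k\le2$ in the coercive cases. The same examples show that Corollary 2.7 has the best exponent.

COROLLARY 4.4. *Let $H$ be the Hamiltonian of Theorem 4.2, with $s=\alpha$, or that of Theorem 4.3*(a) *or* (b)*, with $s=\gamma$. Then $\bar H^N-\bar H=N^{-s+o(1)}$ as $N\to\infty$.*

*Proof.* Only the lower bound remains. Fix $k\ge3$ and let $j$ be large. Suppose that a trigonometric polynomial $\phi$ of degree at most $N$ in each variable satisfies (10) or (15), respectively. By (12) or (18),
$$\|\Delta_{\delta_j}^{k+1}\phi\|_\infty\ge\delta_j^3.$$
Coercivity gives $|D\phi|\le C$. Bernstein's inequality in $x_2$ [DL93, Chapter 4] then gives $|\partial_{x_2}^{k+1}\phi|\le CN^k$, so $\|\Delta_{\delta_j}^{k+1}\phi\|_\infty\le C_3N^k\delta_j^{k+1}$. Therefore $C_3N^k\delta_j^{k-2}\ge1$.

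Given a large $N$, choose the least $j$ for which this fails. Then $\delta_j$ is comparable to $N^{-k/(k-2)}$, and
$$\bar H^N\ge E_j=N^{-sk/(k-2)+o(1)}.$$
The Hamiltonian does not depend on $k$, so we may let $k\to\infty$. □
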